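# THE COMPLEXITY OF ZERO DUALITY GAP FOR PROBLEMS WITH INFINITE SUMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luc and Volle characterized the absence of a gap between the problem of minimizing an infinite sum of convex functions and its Fenchel dual over weakly\* summable families. We show that the quantifier structure of their criterion cannot be simplified. In every infinite-dimensional separable Banach space, having zero duality gap for all linear objectives is a $\mathbf\Pi^1_2$-complete property. This holds already for the subsystems of one countable system of linear inequalities, which in $\ell^2$ has at most four variables per inequality. The same construction shows that the dual value function need not be Borel, and that a problem without any gap may admit no Borel choice of dual feasible families of finite value. For linear systems with positive right-hand sides, the property becomes coanalytic if the space is finite dimensional, if the feasible set has an interior point, or if the multipliers are required to have finite support.

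**Key words.** infinite sum, zero duality gap, regularity condition, infinite linear system, projective set

**AMS subject classifications.** 90C46, 49N15, 90C34, 03E15

**1. Introduction.** Let $f$ be the sum of a countable family of proper lower semicontinuous convex functions $f_i$, $i\in I$, on a Banach space $X$. Each $x^*\in X^*$ gives a problem

$$(P_{x^*})\qquad \inf\ \sum_{i\in I}f_i(x)-\langle x^*,x\rangle\quad\text{s.t. } x\in X,$$

and a dual problem

$$(D_{x^*})\qquad \sup\ -\sum_{i\in I}f_i^*(y_i^*)\quad\text{s.t. } \sum_{i\in I}^{(*)}y_i^*=x^*.$$

The dual constraint means that $\sum_i\langle y_i^*,x\rangle$ converges absolutely to $\langle x^*,x\rangle$ for every $x\in X$.

This dual is due to Li and Ng [11]. Luc and Volle [12] derived it from a perturbation function. They also gave a necessary and sufficient condition for zero duality gap: for the set $\sum^{(*)}_i\operatorname{epi}f_i^*$, taking the weak\* closure must commute with intersecting by $\{x^*\}\times\mathbb R$ [12, Corollary 3.7(i)]. When imposed for all objectives, this condition says that *for every* $x^*$ and every tolerance *there is* a suitable summable family. Regularity conditions used in practice have a simpler form. They ask for a point, a neighborhood, or a constant for which some inequality holds everywhere. It is natural to ask whether the criterion of [12] can be put in such a form.

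Related results give some reason to expect this. For finite sums, zero duality gap for all objectives amounts to lower semicontinuity of an infimal convolution; see [4]. Dinh, Goberna, and Volle [5] obtained criteria for infinite sums of nonnegative functions, using a dual built from finite subfamilies. Calculus rules for infinite sums are known under continuity or uniform lower semicontinuity assumptions [7, 13]. For infinite convex programs, Hantoute, Kruger, and López [8] introduced modified Lagrangian duals that have no gap under the Slater condition alone.

We show that for $(D_{x^*})$ the answer is negative in every infinite-dimensional separable Banach space. The families with zero duality gap for all objectives form a $\mathbf\Pi^1_2$-complete set (Theorem 3.5), which is the highest complexity that the definition allows. Hence no condition of the form "there is $u$ such that, for all $w$, a Borel relation holds" characterizes them. Our examples are systems of linear inequalities that satisfy the Slater condition of [8]. Their feasible sets have nonempty interior relative to a closed hyperplane, and this codimension cannot be lowered.

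Complete sets at the second projective level were found in analysis by Becker [2] and by Becker, Kahane, and Louveau [3]. Kaufman [9] showed that the norm-attaining functionals can form a non-Borel set. The idea of coding trees into an infinite combinatorial duality problem is also known; see [1] for matchings. Such a coding controls the dual problem at selected objectives. The difficulty here is to remove the gap at all the other objectives without destroying the coding. We do so with a group of inequalities that can carry away any supply of infinite mass but cannot carry a supply of finite mass to infinity (Lemmas 3.2 and 3.4).

Section 2 fixes the terminology and proves the upper bound. Section 3 contains the construction and the main theorem. In section 4 we draw consequences for regularity conditions, infimal convolution, and the selection of multipliers. Section 5 describes three situations in which the complexity is lower.

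**2. Preliminaries.** From now on $X$ is a real separable Banach space, $I$ is countably infinite, and $\mathbb N=\{0,1,\dots\}$. We give $X^*$ the Borel structure of the weak\* topology, which is standard.

**A. The value function.** Let $\mathcal C$ be the set of lower semicontinuous convex functions $g:X\to[0,+\infty]$ with $g(0)=0$. Every family $(f_i)_i\in\mathcal C^I$ satisfies the assumptions of [12, Corollary 3.7], because $f(0)=0$ and $f_i^*(0)=0$. Put

$$v(x^*):=\inf\Big\{\sum_{i\in I}f_i^*(y_i^*):\ \sum_{i\in I}^{(*)}y_i^*=x^*\Big\}.$$

This is the infinite infimal convolution $\square_{i\in I}f_i^*$ of [12]. We have $\inf(P_{x^*})=-f^*(x^*)$, $\sup(D_{x^*})=-v(x^*)$, and $f^*\le v$. The family is called *gap-free* if $v=f^*$ on $X^*$.

A *linear system* is a family $a=(a_i)_i\in X^{*I}$. It stands for the inequalities $\langle a_i,x\rangle\le1$, and $f_i$ is the indicator function of the $i$th inequality. If $A$ is the feasible set and $\sigma_A$ is its support function, then

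$$f^*=\sigma_A,\qquad v(x^*)=\inf\Big\{\sum_{i\in I}\lambda_i:\ \lambda_i\ge0,\ \sum_{i\in I}^{(*)}\lambda_ia_i=x^*\Big\}.\tag{2.1}$$

We call $\sum_i\lambda_i$ the *cost* of the multipliers $(\lambda_i)_i$. Two facts will be used.

- (A1) The function $v$ is sublinear.
- (A2) By the bipolar theorem, $\{\sigma_A\le1\}$ is the weak\* closed convex hull of $\{0\}\cup\{a_i:i\in I\}$.

An inequality $\langle a_i,x\rangle\le b$ with $b>0$ is brought to the above form by division. Equivalently, we leave it as it is and let a multiplier $\lambda$ cost $\lambda b$. A *subsystem* is obtained by replacing some of the $a_i$ by $0$, so the subsystems of a given system are indexed by $2^I$.

**B. Projective sets and trees.** Our reference is [10]. A subset of a standard Borel space is $\mathbf\Pi^1_2$ if it has the form $\{z:\forall u\,\exists w\ (z,u,w)\in B\}$, where $B$ is Borel and $u,w$ range over standard Borel spaces. The complements of these sets are the $\mathbf\Sigma^1_2$ sets. Analytic and coanalytic sets belong to both classes. A $\mathbf\Pi^1_2$ set is *complete* if every $\mathbf\Pi^1_2$ subset of $\mathbb N^{\mathbb N}$ is its preimage under some Borel map.

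Write $\Delta=\{0,1\}^{\mathbb N}$ and $\Theta=\bigcup_{d\ge0}(\{0,1\}^d\times\mathbb N^d)$. The length of a finite sequence $c$ is $|c|$, and $\tau|d$ is the initial segment of $\tau$ of length $d$. A *tree* is a nonempty subset of $\Theta$ closed under taking initial segments. The trees form a compact subset of $2^\Theta$. A *branch* of $T$ is a pair $(\tau,\xi)\in\Delta\times\mathbb N^{\mathbb N}$ such that $(\tau|d,\xi|d)\in T$ for all $d$. We put

$$S_T:=\{\tau\in\Delta:(\tau,\xi)\text{ is a branch of }T\text{ for some }\xi\}.$$

The following results are classical.

- (B1) A $\mathbf\Pi^1_2$-complete set is not $\mathbf\Sigma^1_2$ [10, section 37].
- (B2) The sets $S_T$ are exactly the analytic subsets of $\Delta$ [10, section 25].
- (B3) If a Borel subset of $Z\times K$, with $Z$ standard Borel and $K$ Polish, has compact sections in $K$, then its projection on $Z$ is Borel [10, Theorem 18.18].
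- (B4) There are two disjoint coanalytic subsets of $\Delta$ that no Borel set separates [10, section 35.A].
- (B5) The set $\{T:S_T=\Delta\}$ is $\mathbf\Pi^1_2$-complete.

To see (B5), write a $\mathbf\Pi^1_2$ subset of $\mathbb N^{\mathbb N}$ as $\{z:\forall\tau\in\Delta\ \exists\xi\in\mathbb N^{\mathbb N}\ (z,\tau,\xi)\in F\}$ with $F$ closed. Send $z$ to the tree of those $(\sigma,s)\in\Theta$ for which $(z|d,\sigma,s)$, where $d=|\sigma|$, extends to a point of $F$.

**C. The upper bound.** We identify the members of $\mathcal C$ with their epigraphs and use the Effros Borel structure [10, section 12.C]. There is a sequence of Borel maps that selects a dense subset of each epigraph. Consequently $(g,x)\mapsto g(x)$ and $(g,x^*)\mapsto g^*(x^*)$ are Borel.

LEMMA 2.1. *The gap-free families form a $\mathbf\Pi^1_2$ subset of $\mathcal C^I$, and the gap-free linear systems form a $\mathbf\Pi^1_2$ subset of $X^{*I}$.*

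*Proof.* By uniform boundedness, $\sum^{(*)}_iy_i^*=x^*$ holds if and only if the finite subsums are norm bounded and $\sum_i\langle y_i^*,x\rangle=\langle x^*,x\rangle$ for all $x$ in a fixed countable dense set. This relation is Borel. A family is gap-free if and only if, for every $x^*$ and all rationals $\alpha<\beta$, either some $x$ satisfies $\langle x^*,x\rangle-f(x)>\alpha$, or some family $(y_i^*)_i$ with sum $x^*$ satisfies $\sum_if_i^*(y_i^*)<\beta$. This is a $\mathbf\Pi^1_2$ condition. For linear systems, write the same condition using (2.1). $\square$

**3. A universal system of linear inequalities.** In this section and the next, $X$ is infinite dimensional. We first describe a countable forest. The multipliers of our system will be flows on it.

Every node $p$ has a *level* $n(p)\in\mathbb N$ and a *label* $c(p)$, which is a finite binary sequence. Some nodes also have a *state* in $\Theta$, and the level of such a node is the length of its state. We start with one *source* $o_c$ for each finite binary sequence $c$. It has label $c$ and the empty state. The other nodes are created by rules of three kinds.

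- *Reset.* Each node $p$ gives a rule with input $p$ and one output $p'$, which has the empty state.
- *Advance.* Let $p$ have a state, let $(\sigma,s)\in\Theta$ extend that state by one step, let $q$ be a node whose label extends $\sigma$, and let $N\in\{1,\frac12,\frac13,\dots\}$. These data give a rule with inputs $p,q$ and outputs $p',q'$. The node $p'$ has state $(\sigma,s)$, and $q'$ has the empty state. We call $(\sigma,s)$ the *target* of the rule and $q$ its *witness*.
- *Exchange.* Let $p,q$ be nodes and $L$ an integer with $n(p)<L<n(q)$, and put $N=2^{L+1}$. These data give a rule with inputs $p,q$ and outputs $p',q'$. Both outputs have level $L$ and no state.

Every rule has its own new outputs. We call $p'$ its first output and $q'$ its second output. The *parent* of $p'$ is $p$, the parent of $q'$ is $q$, and each output inherits the label of its parent.

Starting from the sources, form all possible rules, add their outputs, and repeat countably many times. This gives a countable set $R$ of rules and a countable set $P$ of nodes, which we number as $P=\{1,2,\dots\}$. The parent relation makes $P$ a forest whose roots are the sources. The nodes of level $0$ are exactly those with the empty state.

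Call $F\subset R$ *hereditary* if every input of a rule in $F$ is a source or an output of a rule in $F$. By induction on the stage of creation, every finite set of rules is contained in a finite hereditary set.

Put $\pi_p=4^{-n(p)}$, and let $E$ be the space of $t\in\mathbb R^P$ with

$$\|t\|:=\sum_p\pi_p|t_p|<+\infty .$$

Its coordinate vectors are denoted by $e_p$. For $t\ge0$ we define the *mass* and the *weight* of $t$ by

$$M(t):=\sum_pt_p,\qquad \omega(t):=\sum_p2^{|c(p)|}t_p .$$

With each rule $r$ we associate

$$z_r:=e_p-e_{p'}+N(e_q-e_{q'}),\qquad b_r:=\|z_r\|=\pi_p+\pi_{p'}+N(\pi_q+\pi_{q'}),$$

where the terms containing $N$ are omitted for a reset.

Since $X$ is infinite dimensional, there is a biorthogonal sequence $(u_p,u_p^*)_{p\ge0}$ in $X\times X^*$. We scale it so that $\|u_p^*\|\le2^{-p}\pi_p$ for $p\in P$, and define $\Phi:E\to X^*$ by $\Phi t=\sum_{p\in P}t_pu_p^*$. Then $\|\Phi t\|\le\|t\|$. On the unit ball of $E$ the series converges uniformly, so there $\Phi$ is continuous from coordinatewise convergence to the norm topology.

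The *universal system* consists of the inequalities

$$\langle\Phi z_r,x\rangle\le b_r\qquad(r\in R),\tag{3.1}$$

$$\langle u_p^*+2^{|c(p)|}u_0^*,x\rangle\le\pi_p\qquad(p\in P),\tag{3.2}$$

$$\langle\pm j\,u_0^*,x\rangle\le1\qquad(j=1,2,\dots).\tag{3.3}$$

For a tree $T$, let $R_T$ consist of all resets, all exchanges, and the advances whose target belongs to $T$. Let $a^T$ be the subsystem in which (3.1) is kept only for $r\in R_T$. The map from trees to subsystems is continuous.

We now fix $T$ and let $A$ and $v$ refer to $a^T$. Multipliers of (3.1) are written $\lambda=(\lambda_r)_r$; they are nonnegative and vanish outside $R_T$. Multipliers of (3.2) are written $\eta=(\eta_p)_p\ge0$. One may think of $\lambda$ as moving mass from parents to children and of $\eta$ as discarding it.

By (3.3), $v$ vanishes on $\mathbb Ru_0^*$. It follows that

$$v\Big(\Phi\Big(\sum_r\lambda_rz_r+\eta\Big)\Big)\le\sum_r\lambda_rb_r+\|\eta\|\qquad\text{if }\sum_r\lambda_rb_r<+\infty\text{ and }\omega(\eta)<+\infty.\tag{3.4}$$

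Indeed, these multipliers give an absolutely summable family in $X^*$ whose sum differs from the argument of $v$ by $\omega(\eta)u_0^*$.

Our first lemma describes the objectives with finite primal value.

LEMMA 3.1. *If $\sigma_A(x^*)<\beta<+\infty$, then there are multipliers $\lambda$, a vector $t\ge0$ in $E$, and $\alpha\in\mathbb R$ such that*

$$x^*=\Phi\Big(\sum_r\lambda_rz_r+t\Big)+\alpha u_0^*,\qquad\sum_r\lambda_rb_r+\|t\|\le\beta .$$

*Proof.* Let $K$ be the set of all vectors $\sum_r\lambda_rz_r+t$ with $t\ge0$ and $\sum_r\lambda_rb_r+\|t\|\le1$. It is a convex subset of the unit ball of $E$. We claim that it is closed under coordinatewise convergence.

Let $y^k=\sum_r\lambda^k_rz_r+t^k$ be such vectors, converging coordinatewise to $y$. Since $\lambda_r^k\le1/b_r$, we may assume that $\lambda^k_r\to\lambda_r$ for every $r$. For finite $F\subset R$, the vector

$$y^k-\sum_{r\in F}\lambda_r^kz_r=t^k+\sum_{r\notin F}\lambda_r^kz_r$$

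has norm at most $1-\sum_{r\in F}\lambda^k_rb_r$. Its coordinate at $p$ is nonnegative if $p$ is a source or an output of a rule in $F$, because $z_r$ is negative only at the outputs of $r$. Both properties pass to the limit in $k$. Letting $F$ increase to $R$, we get $\sum_r\lambda_rb_r\le1$, and $t:=y-\sum_r\lambda_rz_r$ satisfies $t\ge0$ and $\|t\|\le1-\sum_r\lambda_rb_r$. This proves the claim.

Thus $\Phi(K)$ is norm compact, and $\Phi(K)+\mathbb Ru_0^*$ is convex and weakly\* closed. It contains $0$ and each functional of the system divided by its right-hand side. By (A2), it contains $x^*/\beta$. $\square$

To close the gap we therefore have to prove $v(\Phi t)\le\|t\|$ for $t\ge0$. When the mass is infinite, this can be done without the tree.

LEMMA 3.2. *If $t\in E$, $t\ge0$, and $M(t)=+\infty$, then $v(\Phi t)\le\|t\|$.*

*Proof.* Fix $\epsilon>0$. We construct vectors $t=t^0\ge t^1\ge\dots\ge0$ and finitely supported vectors $y^j\ge0$, with $y^0=0$. The vector $t^j$ will vanish at $1,\dots,j$ and differ from $t$ at only finitely many nodes, and we shall have $\|y^j\|\le2^{-j-1}\epsilon$.

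At step $j\ge1$ put

$$g:=y^{j-1}+t^{j-1}_je_j,\qquad t':=t^{j-1}-t_j^{j-1}e_j .$$

If $g=0$, take $t^j=t'$ and $y^j=0$. Otherwise choose $L$ above all the levels in the support of $g$, and so large that

$$(2^{L+1}+1)\,4^{-L}M(g)\le2^{-j-1}\epsilon .$$

The vector $t'$ has infinite mass, of which at most $4^L\|t\|$ lies on levels not exceeding $L$. Hence there is a finitely supported $w$, carried by levels above $L$, with $0\le w\le t'$ and $M(w)=2^{L+1}M(g)$.

For $p$ in the support of $g$ and $q$ in the support of $w$, give the exchange $(p,q,L)$ the multiplier $g_pw_q/M(w)$. The resulting combination of the vectors $z_r$ is $g+w-y^j$, where $y^j\ge0$ is carried by level $L$ and has mass $(2^{L+1}+1)M(g)$. Thus $\|y^j\|\le2^{-j-1}\epsilon$. Put $t^j=t'-w$.

In either case, the combination used at step $j$ equals $(t^{j-1}+y^{j-1})-(t^j+y^j)$, and its cost is

$$\|t^{j-1}\|-\|t^j\|+\|y^{j-1}\|+\|y^j\| .$$

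Add the multipliers of all the steps. Since $t^j+y^j\to0$ in $E$, we obtain $t=\sum_r\lambda_rz_r$ with $\sum_r\lambda_rb_r\le\|t\|+\epsilon$. Now apply (3.4) with $\eta=0$. $\square$

When the mass is finite, we send a small tail of it along a branch of $T$ and discard the rest.

LEMMA 3.3. *Let $t\ge0$ and $M(t)<+\infty$. Suppose there is $\tau\in S_T$ such that, for each $d\ge1$, some node $q_d$ in the support of $t$ has a label extending $\tau|d$. Then $v(\Phi t)\le\|t\|$.*

*Proof.* Fix $\epsilon>0$ and a branch $(\tau,\xi)$ of $T$. We first set aside some mass for the witnesses. Put

$$\rho_d:=2^{-d-|c(q_d)|}\,t_{q_d}>0,\qquad g:=\sum_{d\ge1}\rho_de_{q_d}.$$

Then $g\le t$ and $\omega(g)\le M(t)$. Let $w$ be the restriction of $t-g$ to the complement of a finite set, chosen so that $M(w)\le\epsilon$. Choose reciprocals $N_d$ of positive integers such that $N_d\le2^{-d-1}$ and $N_dM(w)\le\rho_d$.

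For a node $p$, apply the reset to $p$ and call its output $p_0$. Then, for $d=1,2,\dots$, apply to $p_{d-1}$ the advance with target $(\tau|d,\xi|d)$, witness $q_d$, and $N=N_d$. Call its outputs $p_d$ and $q_{p,d}$. All these rules belong to $R_T$. Since $\|e_{p_d}\|=4^{-d}\to0$, their vectors add up to

$$e_p+\sum_{d\ge1}N_d(e_{q_d}-e_{q_{p,d}}).$$

The sum of their numbers $b_r$ is at most $2+\sum_{d\ge1}(5\cdot4^{-d}+2N_d)<5$.

Give each of these rules the multiplier $w_p$ and sum over $p$. We obtain

$$\sum_r\lambda_rz_r=w+g'-g'',\qquad\sum_r\lambda_rb_r\le5\epsilon,$$

where $g'=\sum_dN_dM(w)e_{q_d}\le g$ and $g''=\sum_{p,d}N_dw_pe_{q_{p,d}}$. Outputs inherit labels, so $\omega(g'')=\omega(g')<+\infty$. Also $\|g''\|\le\epsilon$.

The vector

$$\eta:=t-\sum_r\lambda_rz_r=(t-g-w)+(g-g')+g''$$

is nonnegative. It has finite weight, because $t-g-w$ is finitely supported, and $\|\eta\|\le\|t\|+\epsilon$. By (3.4), $v(\Phi t)\le\|t\|+6\epsilon$. $\square$

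We now define the objectives that detect branches. For $\tau\in\Delta$ put

$$t^\tau:=\sum_{d\ge0}2^{-d}e_{o_{\tau|d}},\qquad x_\tau^*:=\Phi t^\tau .$$

The vector $t^\tau$ has norm $2$, mass $2$, and infinite weight. The map $\tau\mapsto x_\tau^*$ is a homeomorphism of $\Delta$ onto a norm compact subset of $X^*$.

For $k\in\mathbb N$ and $d\ge1$, let $R(k,d)$ be the set of advances whose target $(\sigma,s)$ has length $d$ and satisfies $s(0)=k$. Define

$$\mu_k(\lambda):=\inf_{d\ge1}\sum_{r\in R(k,d)}\lambda_r .$$

LEMMA 3.4. *Suppose that multipliers of finite cost represent $x_\tau^*$ as in (2.1), and let $\lambda$ be their part corresponding to (3.1). Then $\mu_k(\lambda)>0$ for some $k$. For each such $k$, the tree $T$ has a branch $(\tau,\xi)$ with $\xi(0)=k$.*

*Proof.* Put $C=\sum_r\lambda_rb_r<+\infty$, and let $\eta$ be the multipliers of (3.2). Absolute convergence of the representation at the point $u_0$ gives $\omega(\eta)<+\infty$. Evaluation at the points $u_p$ gives $t^\tau=\sum_r\lambda_rz_r+\eta$.

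Let $m_p=t^\tau_p$ when $p$ is a source. For the outputs of a rule $r$, let $m_{p'}=\lambda_r$ and $m_{q'}=N\lambda_r$. The last identity then reads

$$m_p=\eta_p+\sum_{q\text{ a child of }p}m_q\qquad(p\in P).\tag{3.5}$$

In particular, a node $p$ with $m_p>0$ descends from a source $o_{\tau|d}$, so its label is an initial segment of $\tau$.

*Claim 1 (the sum of $m_p$ over the nodes of level $0$ and the first outputs of exchanges is finite).* The sources contribute $2$. The other nodes of level $0$ contribute at most $C$, since $\pi_p=1$ at these nodes.

To treat the exchanges, put $h_p=0$ if $p$ has a state and $h_p=2^{-n(p)}$ otherwise. Thus $0\le h_p\le\frac12$. Write $h(y)=\sum_ph_py_p$. For a reset we have $h(z_r)=h_p\le b_r/2$, and for an advance we have $h(z_r)=Nh_q\le b_r/2$. For an exchange, $h_q\le2^{-L-1}$, and therefore

$$h(z_r)=h_p-2^{-L}+2^{L+1}(h_q-2^{-L})\le-\tfrac12 .$$

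Let $F$ be a finite hereditary set of rules, and put $y=t^\tau-\sum_{r\in F}\lambda_rz_r$. A node from which a rule of $F$ removes mass receives its full amount $m_p$, either from $t^\tau$ or from a rule of $F$. Hence $y\ge0$ by (3.5). The coordinates of each $z_r$ add up to zero, so $M(y)=2$ and $h(y)\le1$. Since $h(t^\tau)=0$, we get

$$1\ge-\sum_{r\in F}\lambda_rh(z_r)\ge\frac12\sum_{r\in F,\ r\text{ an exchange}}\lambda_r-\frac C2 .$$

So the multipliers of all the exchanges add up to at most $2+C$. This proves Claim 1.

By (3.5), we may define a random path as follows. It starts at a source $p$ with probability $m_p/2$. From a node $p$, it stops with probability $\eta_p/m_p$ and moves to a child $q$ with probability $m_q/m_p$. The path visits $p$ with probability $m_p/2$ and stops at $p$ with probability $\eta_p/2$. Call it a *run* if it is infinite and all its nodes from some point on are first outputs of advances.

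*Claim 2 (the path is a run with positive probability).* Labels are constant along a path. If the path stopped almost surely, we would have $\sum_{c(p)=\tau|d}\eta_p=2^{-d}$ for every $d$, and so $\omega(\eta)=+\infty$. Thus the path is infinite with positive probability.

By Claim 1 and the Borel–Cantelli lemma, almost every infinite path has a final part made only of first outputs of advances and second outputs of exchanges. Suppose that a node of the second kind occurs in this final part. It has no state, so the next node is again of the second kind, and so are all the later ones. But the second output of an exchange has a smaller level than its parent, and levels cannot decrease forever. This proves Claim 2.

The final states of a run determine a pair $(\tau',\xi)\in\Delta\times\mathbb N^{\mathbb N}$. Almost surely, every advance along the run has a positive multiplier. Its target then belongs to $T$, and its witness $q$ satisfies $m_q>0$. The binary part of the target is an initial segment of $c(q)$, and hence of $\tau$. Therefore $\tau'=\tau$, and $(\tau,\xi)$ is a branch of $T$.

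Finally, for a node $o$ of level $0$, let $G(o,k,d)$ be the event that the path visits $o$ and then passes through $d$ consecutive first outputs of advances whose targets satisfy $s(0)=k$. Then

$$\sum_{r\in R(k,d)}\lambda_r=2\sum_o\Pr G(o,k,d).$$

These events decrease with $d$, and their probabilities are bounded by the summable numbers $m_o/2$. By dominated convergence, $\mu_k(\lambda)$ is twice the probability of a run with $\xi(0)=k$. Both assertions follow. $\square$

The four lemmas combine into our main result.

THEOREM 3.5. *Let $X$ be an infinite-dimensional separable Banach space. For every tree $T$, the system $a^T$ has the following properties.*

(i) *Its feasible set lies in the hyperplane $\ker u_0^*$ and contains the unit ball of that hyperplane.*

(ii) *For every $\tau\in\Delta$,*

$$\inf(P_{x_\tau^*})=-2,\qquad\sup(D_{x_\tau^*})=\begin{cases}-2&\text{if }\tau\in S_T,\\-\infty&\text{if }\tau\notin S_T.\end{cases}$$

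(iii) *It is gap-free if and only if $S_T=\Delta$.*

*Consequently, the gap-free subsystems of (3.1)–(3.3) form a $\mathbf\Pi^1_2$-complete subset of $2^I$. The gap-free linear systems in $X^{*I}$ and the gap-free families in $\mathcal C^I$ also form $\mathbf\Pi^1_2$-complete sets.*

*Proof.* By (3.2) and (3.3), every $x\in A$ satisfies $\langle u_0^*,x\rangle=0$ and $\langle u_p^*,x\rangle\le\pi_p$ for all $p\in P$. Conversely, $x\in A$ whenever $\langle u_0^*,x\rangle=0$ and $|\langle u_p^*,x\rangle|\le\pi_p$ for all $p\in P$. This gives (i) and the inequality $\sigma_A(x_\tau^*)\le2$. The feasible points $\sum_{d\le j}u_{o_{\tau|d}}$ show that equality holds.

If $\tau\in S_T$, then Lemma 3.3 and weak duality give $v(x_\tau^*)=2$. If $\tau\notin S_T$, then $v(x_\tau^*)=+\infty$ by Lemma 3.4. This proves (ii) and the "only if" part of (iii).

Assume now that $S_T=\Delta$, and let $t\ge0$ belong to $E$. We claim that $v(\Phi t)\le\|t\|$. If $M(t)=+\infty$, this is Lemma 3.2. If $M(t)$ is finite and only finitely many labels occur on the support of $t$, then $\omega(t)$ is finite and (3.4) applies. In the remaining case, the initial segments of those labels form an infinite binary tree. König's lemma gives an infinite path $\tau$ through it, and Lemma 3.3 applies.

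Let $\sigma_A(x^*)<\beta<+\infty$, and decompose $x^*$ as in Lemma 3.1. By (A1), (3.4), and the claim,

$$v(x^*)\le\sum_r\lambda_rb_r+\|t\|\le\beta .$$

Hence $v\le\sigma_A$, which proves (iii). The last assertions follow from (iii), (B5), and Lemma 2.1. $\square$

All the upper estimates for $v$ came from absolutely summable families. Statements (i)–(iii) therefore remain true if the dual is restricted to families that are absolutely summable, or unconditionally summable in norm.

*Example 3.6.* In $X=\ell^2$, take $u_p$ and $u_p^*$ to be suitable rational multiples of the $p$th coordinate vector. Each inequality of the universal system then has rational coefficients and involves at most four coordinates of $x$. After division by the right-hand sides, the origin satisfies every inequality with slack $1$, so the Slater condition of [8] holds.

Indicator functions are not essential to the theorem.

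COROLLARY 3.7. *There is a countable family of real-valued $C^\infty$ functions in $\mathcal C$ whose gap-free subfamilies form a $\mathbf\Pi^1_2$-complete set.*

*Proof.* Choose a convex $C^\infty$ function $\varphi$ on $\mathbb R$ that vanishes on $(-\infty,1]$ and is positive elsewhere. With a linear system $a$, associate the functions

$$f_{i,j}(x):=\varphi(\langle a_i,x\rangle),\qquad(i,j)\in I\times\mathbb N .$$

Their sum is the indicator function of $A$. It suffices to show that their value function is the function $v$ of (2.1).

Indices with $a_i=0$ play no role. For $a_i\ne0$, the conjugate $f_{i,j}^*$ is infinite outside $\mathbb R_+a_i$, and $f_{i,j}^*(\gamma a_i)=\varphi^*(\gamma)\ge\gamma$. Summing the multipliers over $j$ shows that the new value function is at least $v$.

For $\epsilon>0$, convexity gives $\varphi^*(\gamma)\le(1+\epsilon)\gamma$ whenever $0\le\gamma\le\varphi(1+\epsilon)/\epsilon$. Splitting each $\lambda_i$ into finitely many parts of this size shows that the new value function is at most $(1+\epsilon)v$. $\square$

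**4. Regularity conditions and dual solutions.** Let $\mathcal A$ be the compact set of all the systems $a^T$.

COROLLARY 4.1. *Let $U,V$ be standard Borel spaces, and let $B\subset\mathcal A\times U\times V$ be Borel. Consider the condition*

$$\text{there is }u\in U\text{ such that }(a,u,w)\in B\text{ for all }w\in V.\tag{4.1}$$

*Either (4.1) fails for some gap-free system in $\mathcal A$, or it holds for some system in $\mathcal A$ that has an infinite duality gap at some objective.*

*Proof.* The trees $T$ for which $a^T$ satisfies (4.1) form a $\mathbf\Sigma^1_2$ set. By (B1) and (B5), this set differs from $\{T:S_T=\Delta\}$. Apply Theorem 3.5(ii) and (iii). $\square$

The variables $u$ and $w$ may be constants, points, functionals, or sequences of these. The relation $B$ may also use the exact primal values. Indeed, by Theorem 3.5(i), a fixed countable dense subset of $\ker u_0^*$ meets every feasible set $A$ in a dense subset. Hence $\sigma_A(x^*)$ and the distance from $x$ to $A$ are Borel functions of the system and the point. Thus (4.1) covers Slater conditions, interior-point conditions, and error bounds, as well as countable conjunctions and disjunctions of them.

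Next we look at individual objectives.

COROLLARY 4.2. *There is a linear system for which the function $\square_{i\in I}f_i^*$ and the set of objectives with zero duality gap both fail to be Borel, even for the norm topology of $X^*$.*

*Proof.* By (B2), choose $T$ such that $S_T$ is not Borel. Apply Theorem 3.5(ii) and the norm continuity of $\tau\mapsto x_\tau^*$. $\square$

For a gap-free system, $v=\sigma_A$ is weakly\* lower semicontinuous. Even then, the families that approach this value may admit no Borel selection.

COROLLARY 4.3. *There is a gap-free linear system for which no Borel map assigns to each $x^*\in\operatorname{dom}\sigma_A$ a feasible family of $(D_{x^*})$ of finite value. No such map exists even on the norm compact set $\{x_\tau^*:\tau\in\Delta\}$.*

*Proof.* We use the classical argument by inseparable sets. By (B4), there are analytic sets $S^0,S^1$ covering $\Delta$ such that no Borel set $D$ satisfies both $D\subset S^0$ and $\Delta\setminus D\subset S^1$. By (B2), there are trees $T_0,T_1$ with $S_{T_k}=S^k$. Let $T$ be the tree whose branches are the pairs $(\tau,(k,\xi(0),\xi(1),\dots))$, where $k\in\{0,1\}$ and $(\tau,\xi)$ is a branch of $T_k$. Then $S_T=\Delta$, so $a^T$ is gap-free.

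A Borel selection would give multipliers $\lambda(\tau)$ that depend on $\tau$ in a Borel way. The set $D=\{\tau:\mu_0(\lambda(\tau))>0\}$ would then be Borel. By Lemma 3.4, $D\subset S^0$ and $\Delta\setminus D\subset S^1$, a contradiction. $\square$

**5. Cases of lower complexity.** Here $X$ is any separable Banach space. Theorem 3.5 uses multipliers of infinite support, infinite dimension, and feasible sets of codimension one. We show that each of these is needed.

For $(f_i)_i\in\mathcal C^I$, define $v_0$ as $v$ was defined, but with finitely supported families $(y_i^*)_i$. This is the value function of the dual studied in [5]. For linear systems it corresponds to Haar's dual [6]. If all but finitely many $f_i$ are zero, then $v_0=v$.

PROPOSITION 5.1. *The map $((f_i)_i,x^*)\mapsto v_0(x^*)$ is Borel, and the families with $v_0=f^*$ form a coanalytic subset of $\mathcal C^I$.*

*Proof.* Take $I=\mathbb N$, and fix $n\in\mathbb N$ and a rational $\beta$. The conditions

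$$\|y_i^*\|\le n\quad(i\le n),\qquad\sum_{i\le n}y_i^*=x^*,\qquad\sum_{i\le n}f_i^*(y_i^*)\le\beta$$

define a Borel set whose sections in the variables $y_i^*$ are weakly\* compact. By (B3), its projection is Borel. Taking countable unions over $n$ and $\beta$ proves the first assertion.

The function $v_0$ is proper, convex, and nonnegative. Its conjugate on $X$ is $\sup_n\sum_{i\le n}f_i=f$. Hence $v_0=f^*$ if and only if $v_0$ is weakly\* lower semicontinuous. Since $X$ is separable, the Krein–Šmulian theorem allows this to be tested on sequences. The test is a Borel condition required of all sequences, so it defines a coanalytic set. $\square$

PROPOSITION 5.2.

(i) *If $X$ is finite dimensional, the gap-free linear systems form a coanalytic set.*

(ii) *In any separable Banach space, the gap-free linear systems whose feasible set has an interior point form a coanalytic set.*

*Proof.* (i) Let multipliers $(\lambda_i)_i$ of finite cost $\beta$ represent $x^*$. Let $Q$ be the convex cone generated by the vectors $(a_i,1)$ with $\lambda_i>0$. The point $(x^*,\beta)$ lies in $\overline Q$. A linear functional that is nonnegative on $Q$ and vanishes at this point vanishes on every generator. So the point lies in the relative interior of $\overline Q$, and hence in $Q$. Thus $v=v_0$, and Proposition 5.1 applies.

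(ii) The set $A$ contains the ball with center $x_0$ and radius $\rho>0$ exactly when

$$\rho\|a_i\|\le1-\langle a_i,x_0\rangle\qquad(i\in I).\tag{5.1}$$

So the systems with $\operatorname{int}A\ne\emptyset$ form a Borel set. On this set, $\sigma_A(x^*)$ is jointly Borel, being a supremum over the feasible points of a fixed countable dense set.

We claim that such a system is gap-free if and only if the following holds. For every $x^*\in\operatorname{dom}\sigma_A$ and every rational $\epsilon>0$, there are finitely supported rational multipliers $\lambda_i\ge0$ such that $y^*:=x^*-\sum_i\lambda_ia_i$ satisfies

$$\sum_i\lambda_i\le\sigma_A(x^*)+\epsilon,\qquad\|y^*\|\le\epsilon,\qquad\sigma_A(y^*)\le\epsilon.\tag{5.2}$$

This condition is coanalytic, so the claim proves (ii).

Suppose that the system is gap-free, and take multipliers representing $x^*$ at cost at most $\sigma_A(x^*)+\epsilon$. By (5.1), they satisfy $\sum_i\lambda_i\|a_i\|<+\infty$. Truncating them and rounding down gives (5.2).

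Conversely, start from $y_0^*=x^*$. For $j\ge1$, apply (5.2) to $y_{j-1}^*$ with tolerance $2^{-j}\epsilon$, and call the remainder $y_j^*$. The multipliers $\lambda^j$ accumulated in the first $j$ steps cost at most $\sigma_A(x^*)+2\epsilon$. By (5.1),

$$\rho\sum_i\lambda_i^j\|a_i\|\le\sigma_A(x^*)+2\epsilon-\langle x^*-y_j^*,x_0\rangle .$$

The right-hand side is bounded, because $y_j^*\to0$. The increasing limit of the $\lambda^j$ therefore gives an absolutely summable representation of $x^*$, and $v(x^*)\le\sigma_A(x^*)+2\epsilon$. $\square$

By Theorem 3.5 and Proposition 5.2(i), the gap-free linear systems on a separable Banach space form a $\mathbf\Pi^1_2$-complete set if and only if the space is infinite dimensional. By Proposition 5.2(ii), the codimension in Theorem 3.5(i) is the smallest possible.

Our lower bound concerns zero duality gap. It does not cover stability in the sense of [12], which also requires dual attainment: none of the systems $a^T$ is stable for all objectives, since the value $v(u_0^*)=0$ is not attained. We do not know whether stability for all objectives is a coanalytic property of families of convex functions on $\ell^2$.
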